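# Contextual stochastic optimization using logarithmically many regression targets

Claude

*Autonomous unpublished manuscript*

## Abstract

Weighted sample average approximation (SAA) can take its scenario weights from a learned representation of the context. We determine what such a representation should be trained to predict. We draw $m$ functions of the uncertain parameters from a Gaussian process, fit them with an arbitrary regression algorithm, and group the historical scenarios by their predictions. Decisions and outcomes are bounded, and regret is averaged over contexts.

For two-stage linear programs with fixed recourse and technology matrices, $n$ scenarios and about $\log n$ targets give regret $O(\varepsilon+n^{-1/(k+2)})$. Here $\varepsilon$ is the root mean squared regression error, and $k\ge1$ is the unknown covering dimension, in total variation, of the family of conditional distributions. For fixed $m>k$ with $m\ge3$, the regret is $O(\varepsilon^{s}+n^{-s/(2s+k)})$, where $s=1-k/m$. This rate is minimax optimal for the newsvendor problem when only the accuracy of the regression is guaranteed.

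A random technology matrix changes the answer. In the worst case over all distributions, with unlimited scenarios, costs that are convex and Lipschitz in $d\ge4$ uncertain parameters admit regret $O(\varepsilon^{2/(d-1)})$. For a random-yield problem, no number or choice of targets improves this order. Finally, for every continuous cost that is Lipschitz in the decision, suitable Gaussian targets are optimal in the same worst-case sense, up to a universal constant.

## 1 Introduction

We consider a planner who observes a context $X$, chooses a decision $z\in\mathcal Z$, and then pays a cost $c(z,\xi)$ that depends on uncertain parameters $\xi\in\Xi$. A manufacturer, for example, may see market indicators before fixing capacities against an unknown demand. Writing $P_x$ for the distribution of $\xi$ given $X=x$, the planner would like to solve

$$
v^\star(x)=\min_{z\in\mathcal Z}F(z\mid x),\qquad F(z\mid x)=\int c(z,\xi)\,P_x(d\xi).
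$$

Weighted SAA (Bertsimas and Kallus, 2020) replaces $P_x$ by probabilities $w_i(x)$ on historical observations $(X_i,\xi_i)$ and prescribes

$$
\widehat z(x)\in\arg\min_{z\in\mathcal Z}\sum_{i=1}^n w_i(x)\,c(z,\xi_i).\tag{1}
$$

Otero and Demeulemeester (2026) construct these weights from learned feature representations and report large gains from supervised ones. Their consistency result for kernel weights has two premises about the representation. A population dissimilarity must dominate the differences in conditional expected costs, and the largest error in estimating it must be negligible relative to the bandwidth. They verify the second premise for spectral methods and evaluate neural representations only empirically. The first premise can fail for a model trained to predict $\xi$, since contexts with equal means may call for different decisions. They raise the questions of what a representation should preserve, how it should be learned, and how contexts should be compared in it.

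In this paper, we answer these questions for learners about which only a mean squared error is known. We train the learner on a few random functions of $\xi$, which we call regression targets. Their predictions need not be numerous enough to reconstruct the expected cost. They only have to identify historical contexts with similar conditional distributions, because the outcomes observed at those contexts supply the remaining information.

Our main contribution is a regret bound for this construction, together with lower bounds that identify its limits.

1. For two-stage linear programs with fixed recourse and technology matrices, about $\log n$ targets make the regret linear in the regression error, plus a term that adapts to the dimension of the family $\{P_x\}$. No relevance condition, uniform error bound, or bandwidth is needed (Theorem 3.1 and Proposition 3.2).
2. We find the minimax regret of the newsvendor problem as a function of the number of targets, up to a factor polynomial in that number (Theorem 3.3).
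3. For each cost, suitable Gaussian targets attain the best worst-case regret that any targets can guarantee with unlimited scenarios, up to a universal constant (Theorem 3.4).
4. For a two-stage program with $d\ge4$ random yields, this best regret has order $\varepsilon^{2/(d-1)}$, and no convex Lipschitz cost is worse (Theorem 3.5).

All results concern bounded decisions and outcomes, and regret averaged over contexts. The lower bounds allow the learner to return any predictor of the stated accuracy. They limit what can be concluded from that accuracy, and a particular learner may do better.

### 1.1 Related work

Guarantees for kernel weights in an estimated geometry are available for principal components (Srivastava et al., 2021; Otero and Demeulemeester, 2026) and, in mean regression, for cross-validated bandwidth matrices (Conn and Li, 2019). Ye et al. (2026) learn decision-sufficient representations for linear objectives, where the conditional mean determines the decision. We allow nonlinear costs and arbitrary learners.

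The closest reductions from decisions to regression come from structured prediction. Ciliberto et al. (2020) factor a loss through a Hilbert space, regress the embedded outcome, and bound regret by the regression error. Our condition (4) is an approximate form of their implicit loss embedding, and inequality (9) is their comparison argument. Integrability of a Fourier transform is among their sufficient conditions. Gopalan et al. (2024) predict statistics whose span approximates the loss, and show that this takes $\Omega(\varepsilon^{-2/3})$ statistics for $|z-\xi|$. By decoding with historical scenarios, we need only $O(k\log(1/\varepsilon))$ targets on $k$-dimensional families.

Random compression of outputs was used by Hsu et al. (2009) for sparse labels. Bittracher et al. (2018) embed manifolds of transition distributions through a few generic observables. Hölder inverses of generic projections were studied by Hunt and Kaloshin (1999), and almost-sure versions by Barański et al. (2022, 2023), where the threshold $m>k$ and exponents approaching $1-k/m$ arise. We obtain the endpoint exponent for regret, under errors controlled only in mean square, and show that no choice of targets improves it.

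Our lower-bound model resembles the structure-agnostic model of Balakrishnan et al. (2023). The duality in Theorem 3.4 is related to that of Edmonds et al. (2020) for private linear queries. Our grouping rule and its analysis adapt the online facility location algorithm of Meyerson (2001). The random-yield example hides matched moments in a random direction, as in Diakonikolas et al. (2017).

Section 2 describes the construction, Section 3 states the guarantees, and Section 4 concludes. The proofs are in the appendices.

## 2 Representation-weighted SAA with regression targets

Throughout, $\mathcal Z\subset\mathbb R^{d_z}$ and $\Xi\subset\mathbb R^d$ are nonempty and compact. The cost is continuous and $L_z$-Lipschitz in $z$, and we put $B=L_z\operatorname{diam}(\mathcal Z)\sqrt{d_z}$. Contexts lie in an arbitrary standard Borel space. The regret of a prescription is

$$
\operatorname{Reg}=\mathbb E\big[F(\widehat z(X)\mid X)-v^\star(X)\big],
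$$

where the expectation covers the data, any randomization, and an independent context $X$. We write $|\cdot|$ for the Euclidean norm and $\|P-P'\|_1$ for the total variation norm. The letter $C$ denotes a universal positive constant unless stated otherwise.

**Targets.** A family of $m$ targets is a possibly random, jointly measurable map $t:\Xi\to\mathbb R^m$, normalized so that $\mathbb E|t(\xi)|^2\le1$ for each fixed $\xi$. A learner regresses $t(\xi)$ on $X$ using a fitting sample and returns a predictor $\widehat\phi$. Its *error is at most* $\varepsilon$ if

$$
\mathbb E\Big|\widehat\phi(X)-\int t\,dP_X\Big|^2\le\varepsilon^2.\tag{2}
$$

The left side is the usual excess mean squared error, averaged over the targets and the fitting sample. We assume nothing else about the learner.

Let $\Psi$ be a measurable map from $\Xi$ into the unit ball of a separable real Hilbert space with orthonormal basis $(e_l)$. Take independent vectors $g_l\sim N(0,I_m)$. The *Gaussian targets* associated with $\Psi$ are

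$$
t(\xi)=G\Psi(\xi),\qquad Gv=m^{-1/2}\sum_l\langle v,e_l\rangle g_l.\tag{3}
$$

The series converges in mean square, and $Gv\sim N(0,\|v\|^2I_m/m)$. Thus the targets are $m$ rescaled sample paths of a Gaussian process on $\Xi$.

**Weights.** The representation is $\widehat\phi$, with the Euclidean dissimilarity. For a network with a linear prediction head, this is a Mahalanobis dissimilarity on the last hidden layer. Fix a scale $\tau>0$ and take $n$ further contexts $X'_1,\dots,X'_n$, whose outcomes are not needed.

1. Start with an empty set $S$ of prototypes. For $i=1,\dots,n$, add $\widehat\phi(X'_i)$ to $S$ with probability $\min\{1,\operatorname{dist}(\widehat\phi(X'_i),S)^2/\tau^2\}$. The first point is always added.
2. Assign each context $x$ to the prototype nearest to $\widehat\phi(x)$, breaking ties by a fixed rule.
3. In (1), give equal weights to the SAA observations assigned to the same prototype as $x$. If there are none, give equal weights to all observations.

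We call these the *prototype weights*. They are nonnegative and do not use the SAA outcomes. The map $G$, the fitting sample, the further contexts, and the i.i.d. SAA sample are independent. The further contexts can be obtained by splitting a historical sample in half.

**Competing methods.** For the lower bounds, a *regression-based method* chooses any targets and receives a predictor satisfying (2). Its decision may be any randomized function of $t$, $\widehat\phi$, the SAA sample, unlabeled contexts, and the value $\widehat\phi(x)$ at the new context. This includes every dissimilarity and weight construction on $\widehat\phi$. It also includes residual adjustments whose predictions are components of $\widehat\phi$.

## 3 Statistical guarantees

We first bound the regret in terms of the regression error. We then specialize to two-stage programs and determine how many targets they need. Finally, we consider general costs and random technology matrices.

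### 3.1 The role of the regression error

We say that $\Psi$ *factors the cost with constants* $(L,\gamma)$ if there are a scalar function $b$ and a Hilbert-valued function $\alpha$ such that

$$
|c(z,\xi)-b(z)-\langle\alpha(z),\Psi(\xi)\rangle|\le\gamma,\qquad\|\alpha(z)\|\le L\tag{4}
$$

on $\mathcal Z\times\Xi$. This condition concerns only the optimization problem. The distribution enters through

$$
\theta(x)=\int\Psi\,dP_x,\qquad q_M^2=\inf_{|\mathcal A|\le M}\mathbb E\operatorname{dist}(\theta(X),\mathcal A)^2.
$$

The quantity $q_M$ measures how well $M$ points approximate the embedded conditional distributions. By separability, $q_M\to0$ for every distribution.

**Theorem 3.1 (Bound using the regression error).** *Suppose that $\Psi$ factors the cost with constants $(L,\gamma)$. Use $m\ge3$ Gaussian targets, a learner with error at most $\varepsilon$, and the prototype weights. For every distribution and every integer $M\ge1$,*

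$$
\operatorname{Reg}\le2\gamma+C\big[B+L(1+\tau M^{1/m})\big]\sqrt{\frac Mn+\frac{(\varepsilon+q_M)^2}{\tau^2}}.\tag{5}
$$

*In particular, if $\tau=1$ and $m\ge\log n$, then*

$$
\operatorname{Reg}\le2\gamma+C(B+L)\Big[\varepsilon+\inf_{M\ge1}\Big(q_M+\sqrt{M/n}\Big)\Big].\tag{6}
$$

The weights in (6) have no tuning parameter and require no knowledge of $\varepsilon$ or $M$. The dimension of the context matters only through the regression error. The regression problem also inherits the structure of the conditional distributions: its regression function is $G\theta(x)$, and

$$
\mathbb E|G\theta(x)-G\theta(x')|^2=\|\theta(x)-\theta(x')\|^2\le\|P_x-P_{x'}\|_1^2.
$$

If the learner is a regression tree with at most $J$ leaves, the prototypes are unnecessary. Conventional leaf weights then have regret at most $2\gamma+CLM^{1/m}(\varepsilon+q_M)+CB\sqrt{J/n}$, whatever the splitting rule. Appendix A proves this along with the theorem.

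### 3.2 Two-stage programs and the number of targets

Consider the two-stage cost

$$
c(z,\xi)=a^\top z+\min\{q(\xi)^\top y:\ Wy=h(\xi)-Tz,\ y\ge0\},\tag{7}
$$

where $q$ and $h$ are affine, the matrices $W$ and $T$ are fixed, and the minimum is finite on $\mathcal Z\times\Xi$. The first-stage decisions may be integer.

**Proposition 3.2 (Exact factorization).** *Suppose that $c$ extends to a continuous function on a polytope containing $\mathcal Z\times\Xi$, and that this function is polynomial on each of finitely many polytopes covering it. Then some $\Psi$ factors $c$ with $\gamma=0$ and $L<\infty$. This applies to every cost of the form (7).*

The targets are explicit: they are stationary Gaussian functions whose spectrum is obtained from the Fourier transform of the cost. The proposition also covers finite-valued convex quadratic recourse with linear constraints and right-hand-side uncertainty, whose value is piecewise quadratic on polyhedra (Rockafellar and Wets, 1998, Chapter 11). With bounded demand, it therefore covers both applications in Otero and Demeulemeester (2026). For these costs, (6) gives consistency under every distribution whenever the regression error tends to zero.

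To obtain rates, fix $k\ge1$ and $A\ge1$. Let $\mathcal P_k(A)$ contain the distributions for which, for each $\delta\in(0,1]$, the family $\{P_x\}$ can be covered by at most $\delta^{-k}$ balls of $\|\cdot\|_1$-radius $A\delta$. This holds for some $A$ when $P_x$ depends on $k$ bounded latent factors and is Lipschitz in them in total variation. The factors may be arbitrary unknown functions of $x$.

**Theorem 3.3 (Regret with $m$ targets).** *Let $\varepsilon\in[0,1]$, and put $s=1-k/m$. In (a) and (b), take a cost and Gaussian targets as in Proposition 3.2, a distribution in $\mathcal P_k(A)$, and a learner with error at most $\varepsilon$.*

*(a) If $m\ge\max\{3,\log n\}$, the prototype weights with $\tau=1$ satisfy*

$$
\operatorname{Reg}\le CA(B+L)\big(\varepsilon+n^{-1/(k+2)}\big).
$$

*(b) If $m\ge3$ and $m>k$, the prototype weights with a suitable $\tau$, depending on $\varepsilon,n,k,m$, satisfy*

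$$
\operatorname{Reg}\le CA(B+L)\big(\varepsilon^s+n^{-s/(2s+k)}\big).
$$

*(c) Let $c(z,\xi)=|z-\xi|$ on $[0,1]^2$ and let $m>k$. For every regression-based method with $m$ targets, there are a distribution in $\mathcal P_k(1)$ and a predictor with error at most $\varepsilon$ such that*

$$
\operatorname{Reg}\ge\frac{\varepsilon^s+n^{-s/(2s+k)}}{Cm^6}.
$$

*The bound $\varepsilon^s/(Cm^6)$ holds even if the method, including its targets, is chosen with knowledge of the distribution. If $m\le k$, the worst-case regret is at least $1/(Cm^6)$ for every $n$, even when $\varepsilon=0$.*

Parts (b) and (c) determine the minimax rate for each fixed $m\ge3$ above $k$. With enough scenarios, $O(k\log(1/\varepsilon))$ targets give regret $O(\varepsilon)$. Conversely, such a guarantee requires $\varepsilon^{-k/m}=O(m^6)$, and hence $m\log m=\Omega(k\log(1/\varepsilon))$. Knowledge of the distribution does not improve the exponent of $\varepsilon$ attained by random targets. The proofs are in Appendix B.

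### 3.3 General costs

For a general cost, we measure how much a summary of the context can lose for decisions while losing little for prediction. For a measurable function $U$ of $X$, define

$$
I(U)=\mathbb E\min_{z\in\mathcal Z}\mathbb E[c(z,\xi)\mid U]-\mathbb E v^\star(X),
$$

$$
e(U)^2=\sup_{f:\Xi\to[-1,1]}\mathbb E\big(\mathbb E[f(\xi)\mid X]-\mathbb E[f(\xi)\mid U]\big)^2,
$$

where $f$ is measurable. Let $V_c(\varepsilon)$ be the supremum of $I(U)$ over all context spaces, distributions, and summaries with $e(U)\le\varepsilon$. It depends only on the optimization problem.

**Theorem 3.4 (Optimal targets for a given cost).** *Let $\varepsilon\in(0,1]$.*

*(a) There is a distribution such that every regression-based method has regret at least $V_c(\varepsilon)/2$ for some predictor with error at most $\varepsilon$. The method may know the distribution and use any number of targets, including Hilbert-valued ones.*

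*(b) There is a finite-dimensional $\Psi$, depending only on the optimization problem and $\varepsilon$, with the following property. For any distribution, take $M$ with $q_M\le\varepsilon$, and let $n\ge M/\varepsilon^2$ and $m\ge\max\{3,\log(M/\varepsilon^2)\}$. If the learner has error at most $\varepsilon$ on the Gaussian targets, the prototype weights with $\tau=\varepsilon\sqrt{n/M}$ satisfy*

$$
\operatorname{Reg}\le CV_c(\varepsilon)+CB\sqrt{M/n}.
$$

Since $\Psi$ is finite-dimensional, one value of $M$ serves all distributions. As $n\to\infty$, the two parts therefore match up to a universal constant. Part (a) also applies to guarantees expressed through the energy score, whose excess is proportional to the squared error in predicting a bounded Hilbert-valued target.

### 3.4 Uncertainty in the technology matrix

It remains to evaluate $V_c$ when Proposition 3.2 does not apply. Consider a buyer who orders $z_l$ from supplier $l$ and receives $z_l\xi_l$. The buyer pays for the delivered quantity and incurs a penalty for any shortage against a unit demand:

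$$
c(z,\xi)=p_0\,z^\top\xi+(1-z^\top\xi)_+,\qquad\mathcal Z=[0,1]^d,\quad\Xi=[0,6\sqrt d]^d,\quad p_0=2^{-d-2}.\tag{8}
$$

This is a two-stage linear program in which only the technology matrix is random.

**Theorem 3.5 (Fixed and random technology).** *The following statements hold for $\varepsilon\in(0,1]$, with constants that depend on the optimization problem.*

*(a) For the costs in Proposition 3.2, $V_c(\varepsilon)=O(\varepsilon)$. For (7) with a polytope $\mathcal Z$, $V_c(\varepsilon)=\Theta(\varepsilon)$ unless one decision is optimal for every outcome.*

*(b) If $d\ge4$, $\Xi$ is convex, and the functions $c(z,\cdot)$ are convex and uniformly Lipschitz, then $V_c(\varepsilon)=O(\varepsilon^{2/(d-1)})$.*

*(c) If $d\ge4$, the cost (8) has $V_c(\varepsilon)=\Theta(\varepsilon^{2/(d-1)})$.*

The proofs of Theorems 3.4 and 3.5 are in Appendix C.

The loss in (c) arises because the targets depend on the outcome alone. Suppose instead that the learner can also fit decision-dependent targets with error $\varepsilon$. At round $j$, regress a subgradient of $c(\cdot,\xi)/L_z$ at the current decision $z_j(X)$, clip the prediction to the unit ball, and take a projected step of size $\operatorname{diam}(\mathcal Z)/\sqrt N$. The standard inexact subgradient bound shows that the average of $N$ iterates has regret at most $L_z\operatorname{diam}(\mathcal Z)(N^{-1/2}+\varepsilon)$. Under this stronger requirement on the learner, feeding decisions back into training improves the rate for (8) from $\varepsilon^{2/(d-1)}$ to $\varepsilon$. For (7), a single regression already attains the linear rate.

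## 4 Conclusions

We showed that a representation for weighted SAA can be learned by ordinary regression on random functions of the uncertain parameters. For bounded two-stage linear programs with fixed matrices, logarithmically many targets make the average regret linear in the regression error, apart from a scenario term that adapts to the family of conditional distributions. With a fixed number $m>k$ of targets, $m\ge3$, the optimal exponent for the newsvendor problem is $1-k/m$. With a random technology matrix, a linear worst-case guarantee can be impossible for every choice of targets.

Several questions remain. We have not determined how $L$ grows with the size of the program, and the optimal covariance in Theorem 3.4 is obtained nonconstructively. The hard distributions in Theorem 3.5(c) do not lie in a fixed class $\mathcal P_k(A)$, so the random-yield rate on those classes is open. It would also be useful to extend the analysis from prototype weights to kernel weights.

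## Appendix A. Proof of the bound using the regression error

### A.1 Notation used in the proofs

Fix a set $\mathcal A$ of at most $M$ points whose root mean squared distance from $\theta(X)$ is $q_M$. If the infimum is not attained, use a minimizing sequence and pass to the limit in the regret bounds. Projection allows us to take $\mathcal A$ inside the unit ball. Let $a(x)\in\mathcal A$ be nearest to $\theta(x)$, and write

$$
Y=\widehat\phi(X),\qquad u=|Y-Ga(X)|,\qquad\sigma^2=\frac Mn+\frac{(\varepsilon+q_M)^2}{\tau^2}.
$$

We have $\int t\,dP_X=G\theta(X)$ almost surely, and $G$ is independent of $X$. Minkowski's inequality therefore gives $\mathbb Eu^2\le(\varepsilon+q_M)^2\le\tau^2\sigma^2$.

Let $J$ be the number of prototypes, let $U$ be the prototype assigned to $X$, and put $r=|Y-U|$. The quantity $I(U)$ of Section 3.3 is computed conditionally on $G$, $\widehat\phi$, and the prototypes.

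### A.2 The prototypes

**Lemma A.1.** *We have $\mathbb EJ\le9n\sigma^2$ and $\mathbb E\min\{1,r^2/\tau^2\}\le9\sigma^2$.*

*Proof.* Condition on $G$ and $\widehat\phi$, and write $\ell(y,S)=\min\{1,\operatorname{dist}(y,S)^2/\tau^2\}$. Let $E_a$ be the event $a(X)=a$, with probability $p_a>0$, and put $u_a^2=\mathbb E[u^2\mid E_a]$. Call a context in $E_a$ good if $u^2\le2u_a^2$. By Markov's inequality, good contexts carry at least half of the probability of $E_a$.

For $X\in E_a$ and a good $X'\in E_a$ with representation $Y'$, we have $|Y-Y'|\le u+\sqrt2u_a$. Hence

$$
\ell(Y,S)\le(3u^2+6u_a^2)/\tau^2+3\ell(Y',S).
$$

If a good context of $E_a$ has already been accepted, take it as $X'$, so that the last term vanishes. Otherwise, average over good $X'$. In both cases,

$$
\mathbb E[\ell(Y,S);E_a]\le\frac{9p_au_a^2}{\tau^2}+6\,\mathbb E[\ell(Y,S);E_a,\text{good}]\;\mathbf 1\{\text{no good context of }E_a\text{ accepted yet}\}.
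$$

Apply this at each of the $n$ steps and take expectations. Apart from the factor 6, the last term is the probability that the first good context of $E_a$ is accepted at that step. These probabilities sum to at most one. Summing over $a$ and removing the conditioning gives

$$
\mathbb EJ\le6M+9n\,\mathbb Eu^2/\tau^2\le9n\sigma^2.
$$

The function $\ell(y,S)$ decreases as $S$ grows. Its expectation at the final set is thus at most the average acceptance probability, which is $\mathbb EJ/n$. ∎

### A.3 Recovering the embedded distribution

**Lemma A.2.** *Let $\psi(U)$ minimize $|U-Ga|$ over $a\in\mathcal A$. If $m\ge3$, then*

$$
\mathbb E\|\theta(X)-\psi(U)\|\le C(1+\tau M^{1/m})\sigma,
$$

$$
\mathbb E\|\theta(X)-\psi(U)\|^2\le C(1+\tau^2M^{4/m})\sigma^2+Ce^{-m}.
$$

*Proof.* For $a\in\mathcal A$, put $D_a=\max_{a'\ne a}\|a-a'\|/|G(a-a')|$, with $D_a=0$ if $\mathcal A$ is a singleton. The Chernoff bound $\mathbb P(\chi^2_m\le my)\le(ey)^{m/2}$ and a union bound give

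$$
\mathbb P(D_a>y)\le M(\sqrt e/y)^m.
$$

Integrating this tail yields $\mathbb ED_a^2\le eM^{2/m}m/(m-2)\le3eM^{2/m}$. The same bound holds for $D_{a(X)}$, since $X$ is independent of $G$.

By the choice of $\psi$, we have $|G(a(X)-\psi(U))|\le2|Ga(X)-U|\le2(u+r)$. Therefore

$$
\|a(X)-\psi(U)\|\le\min\{2,\ 2D_{a(X)}(u+r)\}.
$$

Lemma A.1 gives $\mathbb E[(u+r)^2;r<\tau]\le16\tau^2\sigma^2$ and $\mathbb P(r\ge\tau)\le\min\{1,9\sigma^2\}\le3\sigma$. The first claim follows from the Cauchy–Schwarz inequality on $\{r<\tau\}$ and from $q_M\le\tau\sigma$. This step does not require the regression error to be independent of $G$.

For the second claim, a further union bound shows that $\max_aD_a\le e^{3/2}M^{2/m}$ except with probability $e^{-m}$. Use the bound 2 on that exceptional event and on $\{r\ge\tau\}$, and the bound $2D_{a(X)}(u+r)$ elsewhere. ∎

### A.4 The sampling variability

**Lemma A.3.** *For uniform weights within the cells of a partition that is independent of the SAA sample, with label $U$ and $J$ cells,*

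$$
\operatorname{Reg}\le\mathbb EI(U)+CB\sqrt{\mathbb EJ/n}.
$$

*Proof.* Condition on the partition. Let cell $j$ have probability $p_j>0$, expected cost $F_j(z)=\mathbb E[c(z,\xi)\mid U=j]$, and prescription $\widehat z_j$. The conditional regret is $I(U)+\sum_jp_j\mathbb E[F_j(\widehat z_j)-\min F_j]$.

Given that the cell contains $n_j\ge1$ observations, their outcomes are i.i.d. from the cell distribution. By Hoeffding's lemma, the centered SAA objective has sub-Gaussian increments of scale $L_z|z-z'|/\sqrt{n_j}$. For $\eta\le\operatorname{diam}\mathcal Z$, the $\eta$-covering number of $\mathcal Z$ is at most $(3\operatorname{diam}\mathcal Z/\eta)^{d_z}$. Dudley's inequality (Vershynin, 2018, Section 8.1) bounds the expected oscillation of the centered objective by $CB/\sqrt{n_j}$. This oscillation bounds the suboptimality of $\widehat z_j$.

For $n_j=0$, the suboptimality is at most $B$. Since $\mathbb E(n_j+1)^{-1}\le1/(np_j)$, the sum is at most $CB\sum_j\sqrt{p_j/n}\le CB\sqrt{J/n}$. Jensen's inequality completes the proof. ∎

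*Proof of Theorem 3.1.* For any measurable Hilbert-valued function $\psi(U)$, choose a decision that minimizes $b(z)+\langle\alpha(z),\psi(U)\rangle$ to arbitrary accuracy over a countable dense subset of $\mathcal Z$. Comparing it with any other decision in that subset and applying (4) twice gives

$$
I(U)\le2\gamma+2L\,\mathbb E\|\theta(X)-\psi(U)\|.\tag{9}
$$

Combining (9) with Lemmas A.1–A.3 proves (5). If $m\ge\log n$ and $M\le n$, then $M^{1/m}\le e$, which gives the bound in (6). For $M>n$, that bound follows from $\operatorname{Reg}\le B$.

For a tree, let $U$ be the leaf and define $\psi$ from its predicted value. Then $r=0$ in the proof of Lemma A.2, so $\mathbb E\|\theta(X)-\psi(U)\|\le CM^{1/m}(\varepsilon+q_M)$. Inequality (9) and Lemma A.3 give the stated bound for leaf weights. ∎

## Appendix B. Proofs for two-stage programs

### B.1 Proof of Proposition 3.2

*The piecewise structure of (7).* The pairs $(z,\xi)$ for which the recourse problem and its dual are both feasible form a polyhedron containing $\mathcal Z\times\Xi$. Intersect it with a large box. After redundant rows are removed, every such pair has a basis that is primal and dual feasible. For a fixed basis, these conditions are linear in $(z,\xi)$, and the optimal value is a polynomial of degree at most two. The resulting pieces are closed and finite in number, so the value is continuous.

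*Extension.* Put $p=d_z+d$. Compose the cost with the Euclidean projection onto its polytope. This projection is continuous and piecewise affine on finitely many polyhedra. Multiply the result by a smooth compactly supported function that equals one on $\mathcal Z\times\Xi$, and call the product $f$.

The function $f$ is Lipschitz. Triangulating a common refinement of the pieces shows that $f$ and its first weak derivatives are, almost everywhere, finite sums of functions $\chi\mathbf 1_\Delta$. Here $\chi\in C_c^\infty(\mathbb R^p)$ and $\Delta$ is a full-dimensional simplex.

*Fourier integrability.* We use an elementary form of the Fourier decay of polytopes (compare Brandolini et al., 1997):

$$
\int\frac{|\widehat{\chi\mathbf 1_\Delta}(\omega)|}{1+|\omega|}\,d\omega<\infty.\tag{10}
$$

The barycentric coordinates $\lambda_0,\dots,\lambda_p$ of $\Delta$ sum to one, so the open sets $\{\lambda_i>0\}$ cover $\mathbb R^p$. By a partition of unity, we may assume that $\chi$ is supported in one of them. On that set, $\Delta$ is the positive orthant in the affine coordinates $(\lambda_j)_{j\ne i}$. An invertible affine change of variables preserves finiteness in (10).

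For the orthant, integrating by parts once in each variable with $|\omega_l|>1$ bounds the transform by a constant times $\prod_l(1+|\omega_l|)^{-1}$. Since $(1+|\omega|)^{-1}\le\prod_l(1+|\omega_l|)^{-1/p}$, this proves (10). Finally,

$$
(1+|\omega|)|\widehat f(\omega)|\le|\widehat f(\omega)|+\sum_l|\widehat{\partial_lf}(\omega)|,
$$

so $\widehat f$ is integrable.

*Factorization.* The case $f=0$ is trivial. Otherwise, let $L=(2\pi)^{-p}\int|\widehat f|$, and let $\nu$ be the probability measure with density proportional to $|\widehat f|$. Fourier inversion gives

$$
c(z,\xi)=L\int\frac{\widehat f(\omega)}{|\widehat f(\omega)|}\,e^{i\omega_z^\top z}e^{i\omega_\xi^\top\xi}\,\nu(d\omega).
$$

Regard $L^2(\nu;\mathbb C)$ as a real Hilbert space and set $\Psi(\xi)(\omega)=e^{i\omega_\xi^\top\xi}$. The display is then (4) with $b=0$ and $\gamma=0$. ∎

### B.2 Proof of the upper bounds in Theorem 3.3

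For $\delta\in(0,1]$, take $M=\lceil\delta^{-k}\rceil\le2\delta^{-k}$. Since $\|\Psi\|\le1$, the covering assumption gives $q_M\le A\delta$. Part (a) follows from (6) with $\delta=n^{-1/(k+2)}$.

For (b), take $\delta=\max\{\varepsilon,n^{-1/(2s+k)}\}$ and $\tau=M^{-1/m}$. Then $M/n\le2\delta^{2s}$ and $(\varepsilon+q_M)/\tau\le4A\delta^s$. Substituting in (5) proves the claim. ∎

### B.3 Proof of the lower bounds in Theorem 3.3

We place the conditional distributions on small $m$-dimensional spheres. Any $m$ targets then confuse each point with a reflection of it. We prove the bounds for $m\ge k$, including $s=0$. The case $m<k$ follows from $\mathcal P_m(1)\subseteq\mathcal P_k(1)$.

*The distributions.* For a parameter $\delta_0\in(0,1]$, put

$$
p=m+1,\qquad a=\frac1{20p^3},\qquad r=\frac{a\delta_0^s}{24},\qquad R=2\sqrt p\,r\le\frac{\delta_0^s}{24}.
$$

For $i\in\{1,\dots,p\}$ and $v\in\mathbb R^p$ with $|v|\le1$, let $P_{i,v}$ be supported on $\{0,1/p,\dots,1\}$. Define its distribution function on the $l$-th gap $((l-1)/p,l/p)$ to be

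$$
H_l=\tfrac12+3a(l-i)+rv_l.
$$

Every atom has mass at least $a$, and $\|P_{i,v}-P_{i,v'}\|_1\le R|v-v'|$. The whole family has diameter at most $6ap+2R\le1/(2p^2)$.

*Covering numbers.* For $\beta\le1$, a maximal $\beta$-separated subset of the unit sphere $\mathbb S^m\subset\mathbb R^p$ has at most $2p(3/\beta)^m$ points, by comparing volumes in a spherical shell. We claim that $\{P_{i,v}:1\le i\le p,\ v\in\mathbb S^m\}$ has $\delta$-covering number at most $\delta^{-k}$ for every $\delta\in[\delta_0,1]$.

If $\delta\ge1/(2p^2)$, one ball suffices. Otherwise, $2p^2\max\{1,3R/\delta\}^m$ balls suffice. In that case $2p^2\le\delta^{-k}$, and $2p^2\le8^m$ gives

$$
2p^2(3R/\delta)^m\le\delta_0^{m-k}\delta^{-m}\le\delta^{-k}.\tag{11}
$$

*The cost of a reflection.* The expected cost under $P_{i,v}$ has slope $2H_l-1$ on gap $l$. The slope is negative for $l<i$, positive for $l>i$, and equal to $2rv_i$ on gap $i$. Thus only decisions in the closure of gap $i$ need be considered. If $(i,v)$ is random and the available information $\mathcal G$ includes $i$, the smallest expected regret is

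$$
\frac rp\,\mathbb E\big(|v_i|-|\mathbb E[v_i\mid\mathcal G]|\big).\tag{12}
$$

Fix the targets. We can write $\int t\,dP_{i,v}=b_i+Kv$, where $K:\mathbb R^{m+1}\to\mathbb R^m$ is linear. Choose a unit vector $w\in\ker K$ and put $v'=v-2\langle v,w\rangle w$. Then $Kv'=Kv$.

Suppose that $i$ and $v$ are independent and uniform on $\{1,\dots,p\}$ and $\mathbb S^m$. Let $\mathcal G$ reveal $i$ and the unordered pair $\{v,v'\}$. Then $\mathbb E[v\mid\mathcal G]=v-\langle v,w\rangle w$. With $\mu=\mathbb E|v_1|\ge(2p)^{-1/2}$, rotational invariance shows that (12) equals

$$
\frac rp\cdot\frac\mu p\sum_{i=1}^p\Big(1-\sqrt{1-w_i^2}\Big)\ge\frac{r\mu}{2p^2}\ge\frac{\delta_0^s}{Cm^6}.\tag{13}
$$

*The regression term.* Let $\delta_0=\varepsilon>0$ and $\beta=\varepsilon/R$. First suppose that $\beta\le\mu/(8p)$. Take $X=(i,v)$ uniform as above. Let $\bar v$ be the nearest point to $v$ in a maximal $\beta$-separated set, and let the conditional distribution be $P_{i,\bar v}$. By (11), there are at most $\delta_0^{-k}$ such distributions. The covering condition therefore also holds below $\delta_0$, and the joint distribution lies in $\mathcal P_k(1)$. It does not depend on the method.

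For any targets, let the learner return $\widehat\phi(i,v)=b_i+Kv$. By Minkowski's inequality and the normalization of $t$, its error is at most $R\beta=\varepsilon$. This prediction is $\mathcal G$-measurable. Replacing $v$ by $\bar v$ changes (12) by at most $2\beta r/p\le r\mu/(4p^2)$. By (13), the regret is at least $\varepsilon^s/(Cm^6)$.

If $\beta>\mu/(8p)$, then $\varepsilon>R\mu/(8p)\ge\varepsilon^s/(Cm^6)$. Take two equally likely contexts with $\xi\in\{0,1\}$ and $\mathbb P(\xi=1\mid X)=1/2\pm\varepsilon/4$. This distribution lies in $\mathcal P_k(1)$. A constant predictor has error at most $\varepsilon$ and forces regret $\varepsilon/4$, which is sufficient.

*The scenario term.* Let $\delta_0=n^{-1/(2s+k)}$ and $M_0=\lceil\delta_0^{-k}/(2p)\rceil$. Take $x=(i,j)$ uniform on $\{1,\dots,p\}\times\{1,\dots,M_0\}$. Draw independent uniform vectors $v_x\in\mathbb S^m$, independently of the targets, and set $P_x=P_{i,v_x}$. Since $pM_0\le\max\{p,\delta_0^{-k}\}$, the covering argument above shows that every realization lies in $\mathcal P_k(1)$. Let the learner return the exact regression function.

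Fix $x$, and reveal the targets, all the other vectors, and the pair $\{v_x,v_x'\}$. These determine $\widehat\phi$, and the two values of $v_x$ remain equally likely. The corresponding outcome distributions have $\chi^2$-divergence at most $16r^2/a$. Hence the Kullback–Leibler divergence between the two laws of the SAA sample is at most

$$
\frac n{pM_0}\cdot\frac{16r^2}a\le\frac a{18}\,n\delta_0^{2s+k}=\frac a{18}.
$$

By Pinsker's inequality, these laws have a common part of mass at least $1/2$. Integrating the two nonnegative regrets over that part shows that the Bayes regret is at least half of its value without the sample. After averaging, (13) gives regret at least $n^{-s/(2s+k)}/(Cm^6)$ for some realization of the vectors.

The larger of the two lower bounds is at least half of their sum. ∎

## Appendix C. Proofs for general and convex costs

### C.1 Two auxiliary facts

Call a distribution of $(X,\xi)$ together with a summary $U$ an *instance*. Write $P_U$ for the conditional distribution of $\xi$ given $U$.

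*Mixing instances.* Two instances can be mixed by choosing one at random and recording the choice in both $X$ and $U$. This averages their values of $I(U)$. Mixing an instance, with weight $\lambda$, with one in which $U=X$ multiplies both $I(U)$ and $e(U)^2$ by $\lambda$. Consequently, every instance satisfies

$$
I(U)\le V_c(\varepsilon)\max\{1,e(U)^2/\varepsilon^2\}.\tag{14}
$$

*Vector-valued targets.* For every $\Psi$ with values in the unit ball of a separable Hilbert space,

$$
\mathbb E\Big\|\int\Psi\,d(P_X-P_U)\Big\|^2\le\frac\pi2e(U)^2.\tag{15}
$$

This is the positive semidefinite Grothendieck inequality (see Rietz, 1974), and we recall its proof. Adding a coordinate makes $\|\Psi\|=1$ and can only increase the left side. Put $\kappa(\xi,\xi')=\langle\Psi(\xi),\Psi(\xi')\rangle$, and let $f$ be the sign of a centered Gaussian process with covariance $\kappa$. Then $\mathbb Ef(\xi)f(\xi')=(2/\pi)\arcsin\kappa(\xi,\xi')$. The kernel $\arcsin\kappa-\kappa$ is positive semidefinite, by the power series of $\arcsin$ and the Schur product theorem. Integrating against $P_X-P_U$ in both variables proves (15).

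### C.2 Proof of Theorem 3.4

Write $V=V_c(\varepsilon)$. If $V=0$, then (a) is trivial. Moreover, (14) gives $I(U)=0$ in every instance, and (b) follows from Lemmas A.1 and A.3 with $\Psi=0$. Assume that $V>0$.

*The lower bound.* Take an instance with $e(U)\le\varepsilon$ and $I(U)\ge\pi V/4$. Mixing with weight $2/\pi$ gives an instance with $e(U)^2\le2\varepsilon^2/\pi$ and $I(U)\ge V/2$.

For any targets, let the learner return $\widehat\phi(X)=\int t\,dP_U$. Apply (15), viewing $t(\xi)$ as an element of the $L^2$ space of the target randomization. It shows that the error is at most $\varepsilon$. The decision depends on the new context only through $U$, so the regret is at least $I(U)$.

*The optimal covariance.* By uniform continuity, there is a measurable rounding $\xi\mapsto\bar\xi$ onto a finite set $\Xi_0\subseteq\Xi$ that changes every cost by at most $V$. For an instance with outcomes in $\Xi_0$, view distributions as vectors and put

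$$
\Sigma=\mathbb E(P_X-P_U)(P_X-P_U)^\top.
$$

The set $\mathcal S$ of attainable pairs $(I(U),\Sigma)$ is convex, by mixing. Let $\mathcal K$ be the convex hull of the matrices $ff^\top$ with $f\in[-1,1]^{\Xi_0}$. It is compact, and $\max_{\kappa\in\mathcal K}\operatorname{tr}(\kappa\Sigma)=e(U)^2$. Thus (14) gives

$$
\sup_{(I,\Sigma)\in\mathcal S}\ \min_{\kappa\in\mathcal K}\ \big[I-V\varepsilon^{-2}\operatorname{tr}(\kappa\Sigma)\big]\le V.
$$

The bracket is continuous and affine in each argument, both sets are convex, and $\mathcal K$ is compact. The minimax theorem (Sion, 1958) therefore provides a single $\kappa$ for which the bracket is at most $V$ on all of $\mathcal S$.

This $\kappa$ is the Gram matrix of vectors $\Psi_0(\xi)$ of norm at most one. Set $\Psi(\xi)=\Psi_0(\bar\xi)$. Rounding changes $I(U)$ by at most $2V$, so every instance on $\Xi$ satisfies

$$
I(U)\le3V+V\varepsilon^{-2}\,\mathbb E\|\theta(X)-\mathbb E[\theta(X)\mid U]\|^2.\tag{16}
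$$

*The upper bound.* The choices in (b) give

$$
\sigma^2\le5M/n\le5\varepsilon^2,\qquad\tau^2\sigma^2\le5\varepsilon^2,\qquad M^{1/m}\le e,\qquad e^{-m}\le\varepsilon^2.
$$

By Lemma A.2, $\mathbb E\|\theta(X)-\psi(U)\|^2\le C\varepsilon^2$. Apply (16) conditionally on $G$, $\widehat\phi$, and the prototypes. Since conditional expectation minimizes mean squared error, we obtain $\mathbb EI(U)\le CV$. Lemmas A.1 and A.3 complete the proof. ∎

### C.3 Proof of Theorem 3.5(a) and (b)

Taking $\psi(U)=\mathbb E[\theta(X)\mid U]$ in (9) and using (15) shows that any factorization with constants $(L,\gamma)$ gives

$$
V_c(\varepsilon)\le2\gamma+\sqrt{2\pi}\,L\varepsilon.\tag{17}
$$

*Part (a).* The upper bound follows from (17) and Proposition 3.2. Suppose that no decision is optimal for every outcome. By compactness, some finite set of outcomes has no common optimal decision.

On the simplex of distributions over this set, the optimal value is the minimum of finitely many linear functions, because $\mathcal Z$ is a polytope and each $c(\cdot,\xi)$ is piecewise linear. It is not affine, since otherwise a decision optimal at the barycenter would be optimal at every vertex. It therefore has a kink at some $P_0$ in the interior of a segment. Take two equally likely contexts whose distributions lie on this segment, symmetrically about $P_0$, at a distance equal to a small constant times $\varepsilon$. A constant summary then has $e(U)\le\varepsilon$ and $I(U)=\Omega(\varepsilon)$.

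*Part (b).* Here constants depend on $\Xi$, $d$, and the Lipschitz constant in $\xi$. Extend each $c(z,\cdot)$ by infimal convolution to a convex function on $\mathbb R^d$ with the same Lipschitz constant. Subtract its value $b(z)$ at a fixed point of $\Xi$, multiply by a fixed smooth cutoff equal to one on $\Xi$, and call the result $f_z$.

The Hessian of a convex function is a positive semidefinite measure. Integration by parts bounds its mass on a ball in terms of the Lipschitz constant. Thus $\nabla f_z$ is bounded and has bounded variation, uniformly in $z$, so

$$
\|\nabla f_z(\cdot+h)-\nabla f_z\|_{L^2}^2\le C|h|.
$$

Let $D_0$ be the unit ball and $D_j=\{2^{j-1}<|\omega|\le2^j\}$ for $j\ge1$. Apply Plancherel's identity with $h=2^{-j}e_l$ and sum over $l$. This gives

$$
\int_{D_j}|\widehat f_z|^2\le C2^{-3j}.
$$

The same bound holds for $j=0$ because $f_z$ is bounded in $L^2$.

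Fix a Schwartz function $\varphi$ whose transform is real, even, bounded by one, supported in $D_0$, and equal to one at zero. For $\delta=2^{-N}$, convolving $f_z$ with $\delta^{-d}\varphi(\cdot/\delta)$ changes it by at most $C\delta$ in the supremum norm.

Let $\Lambda=\sum_{j=0}^N2^{j(d-3)/2}$, and let $\nu$ be the probability density that spreads mass $2^{j(d-3)/2}/\Lambda$ uniformly on $D_j$ for $j\le N$. With $\Psi(\xi)(\omega)=e^{i\omega^\top\xi}$ in $L^2(\nu;\mathbb C)$, Fourier inversion writes the convolution as $\langle\alpha(z),\Psi(\xi)\rangle$, where

$$
\|\alpha(z)\|^2\le\sum_{j=0}^N\int_{D_j}\frac{|\widehat f_z|^2}{\nu}\le C\Lambda\sum_{j=0}^N2^{j(d-3)/2}=C\Lambda^2.
$$

For $d\ge4$, we have $\Lambda\le C\delta^{-(d-3)/2}$. Inequality (17) gives $V_c(\varepsilon)\le C(\delta+\varepsilon\delta^{-(d-3)/2})$. Choosing $\delta$ within a factor of two of $\varepsilon^{2/(d-1)}$ proves (b). ∎

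### C.4 Proof of Theorem 3.5(c)

The upper bound follows from (b). In the lower bound, constants depend only on $d$.

*The instance.* Fix $\delta\in(0,1/d]$. Draw $u$ uniformly from

$$
\mathcal C=\{u\in\mathbb S^{d-1}:u_l\ge1/(2\sqrt d)\text{ for all }l\}.
$$

Independently, draw $b$ uniformly from $[1,2]$ and $j\sim\operatorname{Binomial}(d,1/2)$. Given $u$, draw $\zeta$ on the simplex $\{\zeta\ge0:u^\top\zeta=1\}$ with surface density $|\zeta|^{1-d}/Z(u)$, independently of $(b,j)$. The normalizing constant $Z(u)$ is bounded away from zero on $\mathcal C$. Put

$$
\lambda=b+\delta j\in[1,3],\qquad\xi=\lambda\zeta\in\Xi,\qquad X=(u,b,\,j\bmod2),\qquad U=(u,b).
$$

*The loss for decisions.* Condition on either $X$ or $U$, and let $\lambda_0$ be the smallest possible value of $\lambda$. The conditional expected cost is $\mathbb Eh(z^\top\zeta)$, where

$$
h(y)=p_0y\,\mathbb E\lambda+\mathbb E(1-\lambda y)_+.
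$$

This function is convex. Its slope is positive to the right of $1/\lambda_0$. Immediately to the left, the slope is at most $3p_0-2^{-d}<0$. Hence $\min h=p_0\mathbb E\lambda/\lambda_0$, and the feasible decision $z=u/\lambda_0$ attains this value.

The two parities are equally likely, and $\mathbb E\lambda=b+\delta d/2$ under each. We have $\lambda_0=b$ given even parity or given $U$ alone, and $\lambda_0=b+\delta$ given odd parity. Therefore

$$
I(U)=\mathbb E\Big[\frac{p_0}2\Big(b+\frac{\delta d}2\Big)\Big(\frac1b-\frac1{b+\delta}\Big)\Big]\ge\frac{p_0\delta}4.
$$

*The loss for prediction.* For a measurable $f:\Xi\to[-1,1]$, define

$$
g(y)=f(y)|y|^{1-d}\,\mathbf 1\{y\in\Xi,\ |y|\ge1\}.
$$

Then $\|g\|_{L^2}\le C$. Let $\mathcal Rg(u,\lambda)$ be the integral of $g$ over the hyperplane $u^\top y=\lambda$. The weight $|y|^{1-d}$ cancels the Jacobian of a dilation of this hyperplane. Thus, for $\lambda\in[1,3]$,

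$$
\mathbb E[f(\lambda\zeta)\mid u]=\mathcal Rg(u,\lambda)/Z(u).
$$

It follows that

$$
\mathbb E[f(\xi)\mid X]-\mathbb E[f(\xi)\mid U]=\pm\frac{2^{-d}}{Z(u)}\sum_{j=0}^d(-1)^j\binom dj\mathcal Rg(u,b+\delta j).
$$

By Fubini's theorem, the Fourier transform of $\mathcal Rg(u,\cdot)$ at $\omega\in\mathbb R$ is $\widehat g(\omega u)$. Square the last display, extend the integration to all $b$ and $u$, and apply Plancherel's identity in $b$. The mean square is at most

$$
C\int_{\mathbb S^{d-1}}\int_{\mathbb R}|1-e^{i\delta\omega}|^{2d}\,|\widehat g(\omega u)|^2\,d\omega\,du.
$$

Since $|1-e^{i\delta\omega}|^{2d}\le2^{d+1}|\delta\omega|^{d-1}$, polar coordinates bound this by $C\delta^{d-1}\|\widehat g\|_{L^2}^2\le C\delta^{d-1}$. The bound is uniform in $f$, so $e(U)\le C\delta^{(d-1)/2}$.

Taking $\delta$ to be a sufficiently small constant times $\varepsilon^{2/(d-1)}$ gives $e(U)\le\varepsilon$ and $I(U)=\Omega(\varepsilon^{2/(d-1)})$. ∎
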